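\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{question}[thm]{Question}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Symmetric uncoded caching below linear subpacketization:\\ a square-root threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N$ files can serve any number $K$ of users, each caching a fraction $M/N$ of every file, at rate $N-M$. Do Duc, Shao and Xing studied how many subfiles per file, $F$, a symmetric uncoded caching scheme needs in order to approach the optimal rate, and asked whether $F$ can be linear in $K$. We study these schemes when $F$ is much smaller than $K$ and the users outnumber the files. In this range, placement delivery arrays improve on the rate $N-M$ only if $NF>K$. Two questions arise: (1) how large must $F$ be before coding across files helps? (2) does the answer depend on the kind of delivery?

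We answer both questions for a fixed cache rate $M/N$, with $N$ of order $K^{\beta}$ and $F\le K^{\alpha}$, where $\alpha,\beta>0$. If every transmission is a linear combination of subfiles, the threshold is $NF=K^{1/2+o(1)}$: for $\alpha+\beta<1/2$ the rate is at least $(1-o(1))(N-M)$, and for $\alpha+\beta>1/2$ it can be made smaller by a positive power of $K$. If the subfiles are long and the server may combine their individual symbols, the threshold disappears, and rate $N^{1-\alpha}K^{o(1)}$ is achievable for all $\alpha<1$ and $\beta\le 1$.
\end{abstract}

\section{Introduction}

Content stored at the users in advance lets a server satisfy many requests with a single coded transmission. In the model of Maddah-Ali and Niesen \cite{mn}, a server holds $N$ files and broadcasts to $K$ users, each of whom has room for $M$ files. We write $\mu=M/N$ for the cache rate. We follow Do Duc, Shao and Xing \cite{dsx} in studying \textbf{symmetric uncoded} schemes, which work as follows.
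\begin{enumerate}
\item Placement phase
\begin{itemize}
\item Every file is cut into $F$ subfiles of equal length, where $F$ is the \textbf{subpacketization level}.
\item User $k$ is given a set $Z_k$ of $\mu F$ indices and stores the subfiles with these indices from every file. Each index belongs to exactly $\mu K$ of the sets $Z_k$.
\end{itemize}
\item Delivery phase\\
Every user announces a request for one file. The server broadcasts data of at most $RF$ times the length of a subfile, from which every user recovers its file. The number $R$ is the \textbf{rate}.
\end{enumerate}
In \cite{dsx}, each transmission is a linear combination of subfiles. We call this \textbf{scalar linear} delivery.

\subsection{Known schemes and open questions}

Two rates serve as benchmarks. The first is the optimal rate under uncoded placement, found by Yu, Maddah-Ali and Avestimehr \cite{yma}:
\begin{equation}\label{rstar}
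R^*=\sum_{i=1}^{\min\{K,N\}}\frac{\binom{K-\mu K}{i}}{\binom{K}{i}}\le\sum_{i=1}^{N}(1-\mu)^i .
\end{equation}
It is bounded when $\mu$ is fixed, but their scheme has $F=\binom{K}{\mu K}$. The second is $N-M$. Over a large enough field, the server attains this rate with any $F$ by sending $(1-\mu)F$ parity symbols of an MDS code for each file separately. We call $(N-M)/R$ the \textbf{gain} of a scheme. It measures the benefit of coding across files.

Do Duc, Shao and Xing showed that a scheme of Shangguan, Zhang and Ge \cite{szg} has $R=(1+o(1))R^*$ and $F=K^{1+o(1)}$ for suitable parameters with $\mu\to1$, and they asked whether $F$ can be linear in $K$. Their lower bound on $F$ for optimal schemes leaves out the case in which there are many more users than files.

This case is also where one can hope to go far below linear subpacketization. If $N\ge K$, then the $(1-\mu)K$ users who miss a given index may request distinct files, and this forces
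\begin{equation}\label{easy}
R\ge (1-\mu)K/F
\end{equation}
under any delivery. If $N$ is much smaller than $K$, many requests coincide and the argument fails. This leads to the following questions.

\begin{question}\label{q1}
Fix the cache rate. For which $K$, $N$ and $F$ is there a symmetric uncoded caching scheme with scalar linear delivery and a large gain?
\end{question}

\begin{question}\label{q2}
Does the answer change if the placement has the same form but the server may use more general codes?
\end{question}

\subsection{Best known results and our results}

Shanmugam, Tulino and Dimakis \cite{std} used the graphs of Alon, Moitra and Sudakov \cite{ams} to obtain $F=K$ and $R=K^{o(1)}$ at any fixed cache rate. Many schemes with $F$ linear in $K$ have followed; see \cite{wang} for a recent one and a table of the others. Serving the users in groups, as in \cite{sjtld}, then gives $R=K^{1+o(1)}/F$ for smaller $F$. These schemes are placement delivery arrays \cite{yan}. Such an array serves the users who miss a given index by distinct transmissions, so it obeys (\ref{easy}) whatever the value of $N$. Its gain is therefore at most $NF/K$. We know of no earlier symmetric uncoded scheme with a fixed cache rate, $NF\le K$ and unbounded gain.

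We show that the true threshold for $NF$ is $K^{1/2+o(1)}$. Throughout the paper, $0<\mu<1$ is rational, $\mu K$ and $\mu N$ are integers, and all codes are over an arbitrary finite field. Our first result is a lower bound.

\begin{thm}\label{lower}
Every symmetric uncoded caching scheme with scalar linear delivery satisfies
$$R\ge (N-M)\,(9KN)^{-N^2F^2/K}.$$
\end{thm}

Our main result is a construction in the same model.

\begin{thm}\label{scalar}
Fix $\mu$, $0<\alpha\le 1/2$ and $\epsilon>0$. There is $c>0$ such that, for all large enough $K$ and all $N$, there is a symmetric uncoded caching scheme with cache rate $\mu$, scalar linear delivery,
$$F\le K^{\alpha}\qquad\text{and}\qquad R\le K^{1/2-\alpha+\epsilon}+NK^{-c}.$$
\end{thm}

Together they answer Question \ref{q1} at the level of exponents.

\begin{cor}\label{threshold}
Fix $\mu$ and $\alpha,\beta>0$, and let $K\to\infty$ with $N=\Theta(K^\beta)$. Let $g$ be the largest gain of a symmetric uncoded caching scheme with scalar linear delivery and $F\le K^\alpha$.
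\begin{itemize}
\item[(i)] If $\alpha+\beta<1/2$, then $g\le 1+o(1)$.
\item[(ii)] If $\alpha+\beta>1/2$, then $g\ge K^{\Omega(1)}$.
\end{itemize}
\end{cor}

Part (i) is immediate from Theorem \ref{lower}. For part (ii), apply Theorem \ref{scalar} with $\alpha'=\min\{\alpha,1/2\}$ and $\epsilon<\alpha'+\beta-1/2$. For example, with $\sqrt K$ files, $K^{0.01}$ subfiles per file give a polynomial gain, while a placement delivery array needs more than $\sqrt K$ subfiles to give any gain. The constant $c$ in our proof is very small and $K$ must be very large. Thus the corollary locates the threshold, but it does not determine the best rate above it.

Our last result answers Question \ref{q2}. In \textbf{vector linear} delivery, each subfile is a string of field elements, and the server sends linear combinations of these elements.

\begin{thm}\label{vector}
Fix $\mu$, $0<\alpha<1$ and $\epsilon>0$. For all large enough $K$ and all $N\le K$, there is a symmetric uncoded caching scheme with cache rate $\mu$, vector linear delivery on suitably long subfiles,
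$$F\le K^\alpha\qquad\text{and}\qquad R\le K^{\epsilon}N^{1-\alpha}.$$
\end{thm}

So the rate $K^{1-\alpha+o(1)}$ obtained by grouping can be replaced by $N^{1-\alpha}K^{o(1)}$. By (\ref{easy}), this exponent is optimal when $N=K$. When $\alpha+\beta<1/2$, vector linear delivery has a polynomial gain although scalar linear delivery has asymptotically none. In Theorem \ref{vector}, the number $F$ describes only the placement, since our subfiles have length exponential in a power of $K$. In Theorem \ref{scalar}, a subfile may be a single bit.

\medskip

Both constructions rest on one idea: \emph{the users download a second cache during the delivery phase}. The second cache may be coded, may treat the files differently, and may depend on the requests. We write the name of each user as a bounded number of digits and build the second cache from pieces, each of which depends on only some of the digits. There are then few distinct pieces, so a placement with few subfiles suffices to deliver them. Each piece is a polynomially small fraction of the library, so delivering the pieces costs much less than $N$.

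We use several known tools. Lemma \ref{geometry} is a variant of the construction in \cite{ams}, which goes back to Behrend \cite{beh}. That caching schemes can deliver linear functions of the files was shown by Wan et al.\ \cite{wan}. The lower bound counts zero patterns \cite{rbg}, as is done for the minrank of graphs in \cite{abgmm}. Finally, we were guided by an analogy with conditional disclosure of secrets, where linear protocols have square-root complexity \cite{gkw,lvw} and long secrets remove this cost \cite{aa}.

\subsection{Organization}

Section \ref{prelim} contains the definitions and the lemma on downloading a second cache. Theorems \ref{lower}, \ref{scalar} and \ref{vector} are proved in Sections \ref{seclower}, \ref{secscalar} and \ref{secvector}. Section \ref{conclusion} lists open questions. The appendix shows how to make a placement exactly symmetric.

\section{Preliminaries}\label{prelim}

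We use the following notation.
\begin{itemize}
\item $[n]$ is the set $\{1,\dots,n\}$, and $\FF$ is the underlying finite field.
\item A demand is a vector $D\in[N]^K$, where user $k$ requests file $D_k$. As usual, the coefficients used by the server may depend on $D$ and are known to the users.
\item For a real vector $z$, its Euclidean norm is $\|z\|$.
\end{itemize}

We begin with a geometric lemma.

\begin{lem}\label{geometry}
Let $q\ge7$ be an integer and let $h$ be large enough in terms of $q$. Put
$$X=\{0,\dots,q-1\}^h,\qquad \gamma=2\exp\left(-\frac{h}{2q^4}\right).$$
There are a set $C\subseteq X$ with $|C|\ge(q/6)^h$ and sets $U_a\subseteq X$ for $a\in C$, with $|U_a|\le\gamma|X|$, which have the following property. If $a,a'\in C$ are distinct, $x,x'\in X$ and $x+a=x'+a'$, then $x\in U_a$ or $x'\in U_a$.
\end{lem}

\begin{proof}
Let $o=\frac{q-1}{2}(1,\dots,1)$. For $a\in X$, the number $4\|a-o\|^2$ is an integer between $0$ and $hq^2$. So some sphere with centre $o$ contains at least $q^h/(hq^2+1)$ points of $X$. The number of $z\in\ZZ^h$ with $\|z\|^2<h$ is at most
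$$e^h\Big(\sum_{i\in\ZZ}e^{-i^2}\Big)^h<5^h.$$
Choosing points of the sphere greedily, we obtain a set $C$ with $\|a-a'\|^2\ge h$ for distinct $a,a'\in C$ and
$$|C|\ge \frac{q^h}{5^h(hq^2+1)}\ge (q/6)^h.$$

Define
$$U_a=\{x\in X:\ |\langle x-o,a-o\rangle|\ge h/4\}.$$
For uniform $x\in X$, this inner product is a sum of $h$ independent variables with mean zero and absolute value at most $q^2/4$. Hoeffding's inequality gives $|U_a|\le\gamma|X|$.

Suppose that $x+a=x'+a'$, $a\ne a'$ and $x\notin U_a$. As $a$ and $a'$ lie on the same sphere, we have $\langle a-a',a-o\rangle=\|a-a'\|^2/2\ge h/2$. Hence
$$\langle x'-o,a-o\rangle=\langle x-o,a-o\rangle+\langle a-a',a-o\rangle>h/4,$$
so $x'\in U_a$.
\end{proof}

For $a=(a_1,\dots,a_d)\in C^d$, we extend the notation by
$$U_a=\{x\in X^d:\ x_l\in U_{a_l}\text{ for some }l\in[d]\}.$$
This set is a union of $d$ sets, each determined by one digit of $a$.

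\begin{lem}\label{retrieve}
Let $V_x$, $x\in X^d$, be subspaces of a vector space over $\FF$. For all $a\in C^d$ and $x\in X^d$, let $f_{a,x}\in V_x$. Put
$$Y_y=\sum_{x+a=y}f_{a,x}\qquad\text{for } y\in\{0,\dots,2q-1\}^{hd}.$$
Then for all $a$ and $x$, we have
$$f_{a,x}\in\spn\{Y_y\}_y+\sum_{x'\in U_a}V_{x'}.$$
The number of the sums $Y_y$ is $2^{hd}|X|^d$.
\end{lem}

\begin{proof}
This is clear if $x\in U_a$. Otherwise, consider any term $f_{a',x'}$ of $Y_{x+a}$ with $a'\ne a$, and choose $l$ with $a'_l\ne a_l$. As $x_l\notin U_{a_l}$, Lemma \ref{geometry} gives $x'_l\in U_{a_l}$. Thus $x'\in U_a$. Subtracting all such terms from $Y_{x+a}$ leaves $f_{a,x}$.
\end{proof}

Next we formalize the second cache. Suppose that file $n$ consists of $m$ variables $w_{n,1},\dots,w_{n,m}$. Let $E$ be the space of linear forms in all $Nm$ variables, and let $E_n$ be the subspace spanned by the variables of file $n$.

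\begin{defi}\label{cover}
An $(r,Q,m,R_0,R_1)$\textbf{-cover} consists of maps $\pi_1,\dots,\pi_r:[K]\to[Q]$, called labels, with the following property. For every demand $D$, there are subspaces $S_0$ and $S_{l,j}$ of $E$, for $l\in[r]$ and $j\in[Q]$, such that
\begin{itemize}
\item[(i)] $\dim S_0\le R_0m$ and $\dim S_{l,j}\le R_1m$, and
\item[(ii)] $E_{D_k}\subseteq S_0+\sum_{l=1}^rS_{l,\pi_l(k)}$ for every user $k$.
\end{itemize}
\end{defi}

The subspaces may depend on the demand, but the labels may not. The next lemma turns a cover into a caching scheme.

\begin{lem}\label{download}
Fix $\mu$, $r$ and $\eta>0$, and let $Q$ be large enough in terms of them. If an $(r,Q,m,R_0,R_1)$-cover exists, then there are symmetric uncoded caching schemes with cache rate $\mu$ and rate $R\le R_0+Q^\eta R_1$ of both of the following kinds.
\begin{itemize}
\item[(a)] The delivery is scalar linear and $F\le mQ^{1+\eta}$.
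\item[(b)] The delivery is vector linear and $F\le Q^{1+\eta}$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $q\ge 7$ with $\ln6/\ln(q/6)<\eta$, and let $h$ be the least integer with $(q/6)^h\ge Q$. Take $X,C,\gamma$ from Lemma \ref{geometry} and regard $[Q]$ as a subset of $C$. For large $Q$, we have
$$|X|\le Q^{1+\eta},\qquad 3r2^h\le Q^\eta,\qquad r\gamma\le\mu/6.$$

\textbf{Placement.} Put $T_k=\bigcup_{l}U_{\pi_l(k)}$, so that $|T_k|\le r\gamma|X|$. By Markov's inequality, at least half of the points of $X$ lie in at most $2r\gamma K$ of the sets $T_k$. Among these points, choose a set $X_0$ such that $|X_0|\ge|X|/3$ and $\mu|X_0|$ is an integer. Then $|T_k\cap X_0|\le\mu|X_0|/2$ for every $k$, and every point of $X_0$ lies in at most $\mu K/2$ of the sets $T_k$. By Lemma \ref{padding} in the appendix, there are sets $Z_k$ with $T_k\cap X_0\subseteq Z_k\subseteq X_0$ and $|Z_k|=\mu|X_0|$ such that every point of $X_0$ lies in exactly $\mu K$ of them.

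Cut file $n$ into equal parts $W_{n,i,x}$, where $i\in[m]$ and $x\in X_0$. User $k$ stores all parts with $x\in Z_k$. Put $W_{n,i,x}=0$ for $x\in X\setminus X_0$. Then user $k$ knows $W_{n,i,x}$ whenever $x\in T_k$.

\textbf{Delivery.} Take the subspaces given by the cover for the demand. For $f\in E$ and $x\in X$, let $f(x)$ be the value of $f$ at $w_{n,i}=W_{n,i,x}$. First, the server sends $f(x)$ for all $x\in X_0$ and all $f$ in a basis of $S_0$. Second, for each $l\in[r]$ and each positive integer $i\le R_1m$, it sends the $2^h|X|$ sums
$$\sum_{x+j=y}f_{l,j,i}(x),\qquad y\in\{0,\dots,2q-1\}^h.$$
Here $f_{l,j,i}$ is the $i$th vector of a basis of $S_{l,j}$, and it is zero if $j\in C\setminus[Q]$ or $i>\dim S_{l,j}$.

Apply Lemma \ref{retrieve} with $d=1$, where $V_x$ is spanned by the parts with last index $x$. It shows that user $k$ obtains $f(x)$ for all $f\in S_{l,\pi_l(k)}$, all $l$ and all $x$. By Definition \ref{cover}(ii), the user recovers its file. The number of transmissions is at most
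$$R_0m|X_0|+rR_1m2^h|X|\le (R_0+Q^\eta R_1)\,m|X_0|.$$

For (a), regard each part as a subfile, so that $F=m|X_0|$. For (b), regard the $m$ parts with the same $n$ and $x$ as one subfile, so that $F=|X_0|$.
\end{proof}

\section{Subpacketization levels of schemes with a gain}\label{seclower}

In this section we prove Theorem \ref{lower}, that is, the bound
$$R\ge (N-M)(9KN)^{-N^2F^2/K}$$
for scalar linear delivery. The proof has two lemmas. The first shows that a single broadcast of low rate serves few demands. The second shows that there are few essentially different broadcasts.

Fix the placement and put $L=NF$. A scalar linear broadcast is described by a matrix $H$ with one column for each subfile. Only its row space matters, so we may take $H$ to be $L\times L$. Let $A_k(H)\subseteq[N]$ be the set of files that user $k$ can recover from this broadcast and its cache. Let $P_k$ be the set of columns that user $k$ does not store, and let $P_{k,n}\subseteq P_k$ consist of those which belong to file $n$. We write $H[S]$ for the submatrix formed by the columns in $S$.

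\begin{lem}\label{decode}
We have $n\in A_k(H)$ if and only if
\begin{equation}\label{ranks}
\rank H[P_k]=\rank H[P_k\setminus P_{k,n}]+(1-\mu)F.
\end{equation}
Moreover, $|A_k(H)|\,(1-\mu)F\le\rank H$.
\end{lem}

\begin{proof}
User $k$ can recover file $n$ if and only if every vector in the kernel of $H[P_k]$ vanishes on $P_{k,n}$. This says that $H[P_k]$ and $H[P_k\setminus P_{k,n}]$ have kernels of the same dimension. As $|P_{k,n}|=(1-\mu)F$, this is (\ref{ranks}).

It also follows that the kernel of $H[P_k]$ vanishes on $|A_k(H)|(1-\mu)F$ coordinates. So $\rank H[P_k]$ is at least this number.
\end{proof}

We use the following theorem of R\'onyai, Babai and Ganapathy \cite{rbg}. Let $f_1,\dots,f_s$ be polynomials of degree at most $\Delta$ in $v$ variables over any field. Then, as $z$ ranges over all points, the set $\{i:f_i(z)=0\}$ takes at most $\binom{s\Delta+v}{v}$ values.

\begin{lem}\label{patterns}
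As $H$ ranges over all $L\times L$ matrices over $\FF$, the tuple $(A_1(H),\dots,A_K(H))$ takes at most $(9KN)^{L^2}$ values.
\end{lem}

\begin{proof}
By (\ref{ranks}), the tuple is determined by the ranks of $H[S]$ for at most $K(N+1)$ fixed sets $S$. Let $G$ and $G'$ be $L\times L$ matrices of independent indeterminates, and let $I_S$ be the diagonal matrix with ones on $S$ and zeros elsewhere. For $i\in[L]$, let $f_{S,i}(H)$ be the leading $i\times i$ minor of $GHI_SG'$. This is a polynomial of degree at most $L$ in the $L^2$ entries of $H$, with coefficients in the field $\FF(G,G')$.

If $H$ has entries in $\FF$, then $f_{S,i}(H)\neq0$ if and only if $\rank H[S]\ge i$. Hence the tuple is determined by the zero pattern of at most $K(N+1)L$ such polynomials. The number of patterns is at most
$$\binom{K(N+1)L^2+L^2}{L^2}\le\big(e(K(N+1)+1)\big)^{L^2}\le(9KN)^{L^2}.\qedhere$$
\end{proof}

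\begin{proof}[Proof of Theorem \ref{lower}]
Each of the $N^K$ demands lies in $A_1(H)\times\dots\times A_K(H)$ for some $H$ of rank at most $RF$. By Lemma \ref{decode}, such a product has at most $(R/(1-\mu))^K$ elements. By Lemma \ref{patterns},
$$N^K\le(9KN)^{N^2F^2}\left(\frac{R}{1-\mu}\right)^K.$$
Taking $K$th roots completes the proof, since $(1-\mu)N=N-M$.
\end{proof}

\begin{rmk}
Setting all but $N'$ files to zero gives the same bound with $N'$ in place of $N$, namely $R\ge(1-\mu)N'(9KN')^{-(N'F)^2/K}$. Fix $\mu$, let $N\ge2$, and take $N'=\min\{N,\lceil2/\mu\rceil\}$. By (\ref{rstar}), the ratio $R^*/((1-\mu)N')$ is bounded away from $1$. So $R=(1+o(1))R^*$ requires $F=\Omega(\sqrt{K/\log K})$ under scalar linear delivery, even with only two files.
\end{rmk}

\section{A scheme at the threshold}\label{secscalar}

In this section we prove Theorem \ref{scalar}. Recall that $0<\alpha\le1/2$, and that we want $F\le K^\alpha$ and $R\le K^{1/2-\alpha+\epsilon}+NK^{-c}$ with scalar linear delivery. By Lemma \ref{download}, the task is to construct a suitable cover.

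The cover will serve about $T^2m^2$ users with $m$ variables per file and with $R_0$ about $T$. The square arises in two ways. The files are sorted at random into $T$ types, which lets us serve about $T$ groups of $T$ users each. Also, each file is read as a polynomial, and its coefficients and its values each let us separate about $m$ classes of users.

\begin{lem}\label{maincover}
Let $d_1,d_2\ge1$ and $q\ge7$ be integers. Put $d=d_1+d_2$ and $s=4q^4d$, and assume that $|\FF|\ge2q^s$. There is $\eta=\eta(q,d)\in(0,1)$ with the following property. Let $h$ be a large enough multiple of $s$, and put $Q=q^h$ and $\ell=\lceil3d\log_2Q\rceil$. If $K\le(q/6)^{2hd}$, then for every $N$ there is a $(d+d_2,Q,m,R_0,R_1)$-cover with
$$m=Q^{d_2},\qquad R_0=\ell\,4^{hd}Q^{d_1},\qquad R_1=NQ^{-2\eta}+\ell.$$
\end{lem}

\begin{proof}
Put $q'=q^s$ and $h'=h/s$. Let $X,C,U,\gamma$ be given by Lemma \ref{geometry} for $(q,h)$, and let $X',C',U',\gamma'$ be given by it for $(q',h')$. Then $|X|=|X'|=Q$, and both $|C|$ and $|C'|$ are at least $Q/6^h$. Put $T=Q^{d_1}$ and $\Lambda=2^{h'd_2}$. Our choice of $s$ gives $\Lambda\le\exp(h/(4q^4))$. Hence $\gamma$, $\Lambda\gamma$ and $\gamma'$ all decay exponentially in $h$. So there is $\eta=\eta(q,d)\in(0,1)$ such that, for large $h$,
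\begin{equation}\label{small}
\max\{6\gamma,\ \Lambda\gamma,\ \gamma'\}\le Q^{-2\eta}.
\end{equation}

We define the cover as follows.
\begin{enumerate}
\item \textbf{Users.} Give the users distinct names
$$(u,a,b,v)\in C^{d_1}\times C^{d_2}\times (C')^{d_2}\times[T].$$
This is possible because the number of names is at least $(Q/6^h)^{d+d_2}Q^{d_1}\ge(q/6)^{2hd}$. The labels of a user are the $d+d_2$ digits of $u$, $a$ and $b$. Each digit takes at most $Q$ values.

\item \textbf{Files.} Index the $m$ variables of file $n$ by $z\in(X')^{d_2}\subseteq\ZZ^{h'd_2}$, and put
$$W_n(\xi)=\sum_zw_{n,z}\,\xi^z.$$
This is a polynomial in $h'd_2$ indeterminates with coefficients in $E$. Let $\Gamma\subseteq\FF^{h'd_2}$ be a grid with $2q'$ values in each coordinate. It has $\Lambda m$ points, so we may list them as $\xi_{\lambda,p}$ with $\lambda\in[\Lambda]$ and $p\in X^{d_2}$.

\item \textbf{Types.} Given the demand, choose a map $\tau:[N]\to X^{d_1}$ as in Claim 1 below. We call $\tau(n)$ the type of file $n$.

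\item \textbf{Subspaces for the labels.} To the digits $u_l$, $a_l$ and $b_l$ we attach, respectively, the subspaces
\begin{align*}
&\spn\{w_{n,z}:\ \tau(n)_l\in U_{u_l},\ z\text{ arbitrary}\},\\
&\spn\{W_n(\xi_{\lambda,p}):\ p_l\in U_{a_l},\ n,\lambda\text{ arbitrary}\},\\
&\spn\{w_{n,z}:\ z_l\in U'_{b_l},\ n\text{ arbitrary}\}.
\end{align*}

\item \textbf{The common subspace.} For $x\in X^{d_1}$ and $i\in[\ell]$, let $n(u,a,b,x,i)$ be the $i$th smallest file of type $x$ requested by a user whose name begins with $(u,a,b)$. If there is no such file, put $n(u,a,b,x,i)=0$, where $w_{0,z}=0$ and $W_0=0$. Define
$$\Phi_{u,a,x,i}(\xi)=\sum_{b\in(C')^{d_2}}\xi^b\,W_{n(u,a,b,x,i)}(\xi).$$
Let $S_0$ be spanned by the forms
\begin{equation}\label{common}
Y_{i,\lambda,y}=\sum_{(x,p)+(u,a)=y}\Phi_{u,a,x,i}(\xi_{\lambda,p}),
\end{equation}
where $i\in[\ell]$, $\lambda\in[\Lambda]$ and $y\in\{0,\dots,2q-1\}^{hd}$. The sum is over $(x,p)\in X^d$ and $(u,a)\in C^d$.
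\end{enumerate}
We verify Definition \ref{cover} in three claims.

\medskip

\textbf{Claim 1.} For every demand, there is a map $\tau$ with the following properties.
\begin{itemize}
\item[(a)] For all $(u,a,b)$ and $x$, the users whose names begin with $(u,a,b)$ request at most $\ell$ distinct files of type $x$.
\item[(b)] For all $l\in[d_1]$ and $j\in C$, at most $6\gamma N+\ell$ files $n$ satisfy $\tau(n)_l\in U_j$.
\end{itemize}
Choose the types independently and uniformly. Each count in (a) is a sum of independent indicators with mean at most $1$, since at most $T$ files are involved and there are $T$ types. Each count in (b) is such a sum with mean at most $\gamma N$. By the Chernoff bound \cite[Theorem 4.4]{mu}, a sum of independent indicators is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. So each condition fails with probability at most $2^{-\ell}\le Q^{-3d}$. There are at most $Q^{2d}+dQ<Q^{3d}$ conditions, which proves Claim 1.

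\medskip

\textbf{Claim 2.} We have $\dim S_0\le R_0m$, and the subspace attached to each digit has dimension at most $R_1m$.

There are $\ell\Lambda2^{hd}Q^d$ forms in (\ref{common}). As $\Lambda\le2^{hd}$, this number is at most $R_0m$. The three kinds of subspaces in step 4 have dimensions at most $(6\gamma N+\ell)m$, $N\Lambda\gamma m$ and $N\gamma'm$. Claim 2 now follows from (\ref{small}).

\medskip

\textbf{Claim 3.} Let $S$ be the sum of $S_0$ and the subspaces attached to the digits of a user $(u,a,b,v)$. If this user requests file $n^*$, then $E_{n^*}\subseteq S$.

First, we show that $S$ contains the values of the polynomials $\Phi_{u,a,x,i}$ on $\Gamma$. Fix $i$ and $\lambda$. For $(x,p)\in X^d$, put
$$V_{(x,p)}=\spn\{W_n(\xi_{\lambda,p}):\ \tau(n)=x\}.$$
For every $(\tilde u,\tilde a)\in C^d$, the form $\Phi_{\tilde u,\tilde a,x,i}(\xi_{\lambda,p})$ lies in $V_{(x,p)}$, because the monomials in its definition evaluate to scalars. If $(x,p)\in U_{(u,a)}$, then $x_l\in U_{u_l}$ for some $l$, or $p_l\in U_{a_l}$ for some $l$. In either case, step 4 gives $V_{(x,p)}\subseteq S$. Lemma \ref{retrieve}, applied to the sums (\ref{common}), now shows that $\Phi_{u,a,x,i}(\xi_{\lambda,p})\in S$ for all $x$ and $p$.

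Second, $\Phi_{u,a,x,i}$ has degree less than $2q'$ in each indeterminate. By interpolation on $\Gamma$, its coefficients are linear combinations of its values, so they also lie in $S$. These coefficients are the sums
$$\sum_{z+\tilde b=y}w_{n(u,a,\tilde b,x,i),\,z},\qquad y\in\{0,\dots,2q'-1\}^{h'd_2}.$$
Apply Lemma \ref{retrieve} to $X'$ and $C'$, with $V_z=\spn\{w_{n,z}:n\in[N]\}$. By step 4, we have $V_z\subseteq S$ for $z\in U'_b$. Hence $w_{n(u,a,b,x,i),z}\in S$ for all $x$, $i$ and $z$.

Finally, by Claim 1(a), we have $n^*=n(u,a,b,\tau(n^*),i)$ for some $i\in[\ell]$. This proves Claim 3 and the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scalar}]
Choose an integer $d>\max\{2/\alpha,2/\epsilon\}$, and put $d_2=\lfloor2\alpha d\rfloor-3$ and $d_1=d-d_2$. Then $d_1,d_2\ge1$, and
$$\frac{d_2+2}{2d}<\alpha,\qquad \frac{d_1}{2d}\le\frac12-\alpha+\frac2d<\frac12-\alpha+\epsilon.$$
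The ratio $\theta=\ln q/\ln(q/6)$ tends to $1$ as $q\to\infty$. So we can fix $q\ge7$ such that
\begin{equation}\label{exponents}
\theta\,\frac{d_2+2}{2d}<\alpha,\qquad \theta\,\frac{d_1}{2d}+\frac{\theta-1}{2}<\frac12-\alpha+\epsilon.
\end{equation}
Let $s$ and $\eta$ be as in Lemma \ref{maincover}, and let $h$ be the least multiple of $s$ with $(q/6)^{2hd}\ge K$. With implied constants depending only on $q$ and $d$, we have
$$K^{1/(2d)}\le Q=O\big(K^{\theta/(2d)}\big),\qquad 4^{hd}\le6^{hd}=O\big(K^{(\theta-1)/2}\big),\qquad \ell=O(\log K).$$

Assume first that $|\FF|\ge2q^s$. By Lemmas \ref{maincover} and \ref{download}(a), there is a symmetric uncoded caching scheme with scalar linear delivery,
$$F\le Q^{d_2+2}\qquad\text{and}\qquad R\le R_0+Q^\eta\ell+NQ^{-\eta}\le2R_0+NK^{-\eta/(2d)}.$$
If $\FF$ is smaller, construct the scheme over an extension of $\FF$ of degree $\nu=\lceil\log_2(2q^s)\rceil$, while keeping the subfiles over $\FF$. Expanding the coefficients in a basis replaces each transmission by $\nu$ linear combinations over $\FF$. This multiplies the rate by at most the constant $\nu$ and leaves $F$ unchanged.

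In both cases, (\ref{exponents}) shows that for large $K$ we have $F\le K^\alpha$ and
$$R\le K^{1/2-\alpha+\epsilon}+NK^{-c},\qquad\text{where } c=\eta/(4d).\qedhere$$
\end{proof}

\section{A scheme with vector linear delivery}\label{secvector}

In this section we prove Theorem \ref{vector}, which asks for $F\le K^\alpha$ and $R\le K^\epsilon N^{1-\alpha}$. In Lemma \ref{download}(b), the number $m$ does not affect $F$. So we may build the cover from a scheme with exponential subpacketization. We use a product of schemes of the kind introduced in \cite{yan,szg}, and we apply it recursively to the interference that it creates.

For $k\in[n]^d$ and $J\subseteq[d]$, let $k_J$ be the restriction of $k$ to $J$.

\begin{lem}\label{recursion}
Let $n,p\ge1$ and $\rho\ge2$ be integers. For every integer $j\ge0$, there is a positive integer $m_j$ with the following property. Let $V$ be a vector space of dimension $\Delta$, and let $A_k$, $k\in[n]^{j+p}$, be subspaces of dimension at most $b$. Then there are subspaces $S_{J,\sigma}$ of $V\otimes\FF^{m_j}$, indexed by the $j$-subsets $J$ of $[j+p]$ and by $\sigma\in[n]^J$, such that
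$$\dim S_{J,\sigma}\le(p+1)^j\big(b\rho^p+\Delta\rho^{-j}\big)m_j
\qquad\text{and}\qquad
A_k\otimes\FF^{m_j}\subseteq\sum_JS_{J,k_J}\ \text{ for all }k.$$
\end{lem}

\begin{proof}
We use induction on $j$. For $j=0$, take $m_0=1$ and let the only subspace be $V$.

Let $j\ge1$. Write $k=(\sigma,v)$ with $\sigma\in[n]^j$ and $v\in[n]^p$, and let $f_{k,1},\dots,f_{k,b}$ span $A_k$. Let $\Omega$ be the set of $p\times n$ arrays with entries in $\{0,\dots,\rho-1\}$, and let $e_x$, $x\in\Omega$, be the standard basis of $\FF^\Omega$. For $l\in[p]$ and $i\in[n]$, put
$$V_{l,i}=V\otimes\spn\{e_x:\ x_{l,i}=0\}.$$
This space has dimension $\Delta|\Omega|/\rho$.

Say that $v$ \emph{fits} an array $y$ if $y_{l,v_l}=0$ for all $l$. In that case, for $s\in[\rho-1]^p$, let $y^{v,s}$ be obtained from $y$ by setting the entry in position $(l,v_l)$ to $s_l$ for every $l$. Let $B_\sigma$ be spanned by the vectors
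\begin{equation}\label{sums}
\sum_{v\text{ fits }y}f_{(\sigma,v),t}\otimes e_{y^{v,s}},\qquad y\in\Omega,\ s\in[\rho-1]^p,\ t\in[b].
\end{equation}
Then $\dim B_\sigma\le b\rho^p|\Omega|$.

\medskip

\textbf{Claim.} For all $k=(\sigma,v)$, $t\in[b]$ and $x\in\Omega$, we have $f_{k,t}\otimes e_x\in B_\sigma+\sum_{l=1}^pV_{l,v_l}$.

This is clear if $x_{l,v_l}=0$ for some $l$. Otherwise, $x=y^{v,s}$ for some $y$ and $s$, and $f_{k,t}\otimes e_x$ is a term of the corresponding sum (\ref{sums}). Any other term comes from some $v'\ne v$. Choose $l$ with $v'_l\ne v_l$. Then $y^{v',s}$ still has a zero in position $(l,v_l)$, so this term lies in $V_{l,v_l}$. This proves the claim.

\medskip

Decompose each of the $b|\Omega|$ vectors $f_{k,t}\otimes e_x$ as in the claim, and let $A_{k,l}\subseteq V_{l,v_l}$ be spanned by their components in $V_{l,v_l}$. Then
\begin{equation}\label{split}
\dim A_{k,l}\le b|\Omega|\qquad\text{and}\qquad A_k\otimes\FF^\Omega\subseteq B_\sigma+\sum_{l=1}^pA_{k,l}.
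\end{equation}
Fix $l$ and $i$. The spaces $A_{k,l}$ with $v_l=i$ lie in $V_{l,i}$ and are indexed by the other $j-1+p$ digits of $k$. Apply the induction hypothesis to them, and put $m_j=|\Omega|m_{j-1}$. Each resulting subspace is determined by $v_l$ and $j-1$ other digits, and its dimension is at most
$$(p+1)^{j-1}\big(b\rho^p+\Delta\rho^{-j}\big)m_j.$$
The space $B_\sigma\otimes\FF^{m_{j-1}}$ is determined by the first $j$ digits and obeys the same bound.

For a given set of $j$ digits and given values of them, at most $p+1$ of these subspaces occur: at most one for each $l$, and possibly $B_\sigma\otimes\FF^{m_{j-1}}$. Their sum is the required subspace, by (\ref{split}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{vector}]
Choose integers $1\le j<d$ with $\alpha-\epsilon/2<j/d<\alpha$. Put
$$p=d-j,\qquad n=\lceil K^{1/d}\rceil,\qquad \rho=\lceil N^{1/d}\rceil+1.$$
Give the users distinct names in $[n]^d$. The labels of user $k$ are the $r=\binom dj$ restrictions $k_J$ with $|J|=j$. Each label takes $Q=n^j=O(K^{j/d})$ values.

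Given a demand, apply Lemma \ref{recursion} with $V=\FF^N$ and $b=1$. Take $A_k$ to be the coordinate line of the file requested by user $k$, and take $A_k=0$ for unused names. Identifying $V\otimes\FF^{m_j}$ with $E$, we obtain an $(r,Q,m_j,0,R_1)$-cover with
$$R_1=(p+1)^j\big(\rho^p+N\rho^{-j}\big)=O\big(N^{1-j/d}\big).$$
Choose $0<\eta<\epsilon/2$ with $(1+\eta)j/d<\alpha$. For large $K$, Lemma \ref{download}(b) gives a scheme with $F\le Q^{1+\eta}\le K^\alpha$. As $N\le K$, its rate satisfies
$$R\le Q^\eta R_1=O\big(K^{\eta+\alpha-j/d}N^{1-\alpha}\big)\le K^\epsilon N^{1-\alpha}.\qedhere$$
\end{proof}

\section{Conclusion}\label{conclusion}

We have studied symmetric uncoded caching at a fixed cache rate, with $N$ and the bound on $F$ both powers of $K$. Under scalar linear delivery, coding across files starts to give a polynomial gain when the library consists of about $\sqrt K$ subfiles, well before the $K$ subfiles that placement delivery arrays need. Under vector linear delivery with long subfiles, any positive powers of $K$ suffice. Our rates remain far above $R^*$, so we do not settle whether $R^*$ can be approached with $F$ linear in $K$, as asked in \cite{dsx}. We end with three questions.

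\begin{question}
Let $N=K^\beta$ and $F=K^\alpha$ with $\alpha,\beta<1$ and $\alpha+\beta>1/2$. What is the best exponent of the rate under scalar linear delivery? In particular, can the rate be $K^{o(1)}$?
\end{question}

\begin{question}
Is the exponent $1-\alpha$ in Theorem \ref{vector} optimal when $N=K^\beta$ and $\beta<1$?
\end{question}

\begin{question}
Theorem \ref{scalar} gives a gain only when $N$ grows with $K$. With two files and a fixed cache rate, is there a scalar linear scheme with $F=K^{1/2+o(1)}$ whose gain is bounded below by a constant greater than $1$?
\end{question}

\section*{Appendix: Completing a placement}
\renewcommand{\thethm}{A.\arabic{thm}}
\setcounter{thm}{0}

The following lemma was used in the proof of Lemma \ref{download}.

\begin{lem}\label{padding}
Let $\mu K$ and $\mu n$ be integers. Let $T_1,\dots,T_K\subseteq[n]$ have size at most $\mu n/2$, and suppose that every $x\in[n]$ lies in at most $\mu K/2$ of them. Then there are sets $Z_k$ with $T_k\subseteq Z_k\subseteq[n]$ and $|Z_k|=\mu n$ such that every $x\in[n]$ lies in exactly $\mu K$ of them.
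\end{lem}

\begin{proof}
We find the complements of the sets $Z_k$ by a flow. Join a source to each $k\in[K]$ with capacity $(1-\mu)n$. Join $k$ to each $x\notin T_k$ with capacity $1$, and join each $x\in[n]$ to a sink with capacity $(1-\mu)K$. An integral flow of value $(1-\mu)Kn$ gives the required sets.

By the max-flow min-cut theorem, such a flow exists if the following holds. For all $A\subseteq[K]$ and $B\subseteq[n]$, with $|A|=aK$ and $|B|=bn$, the number of edges from $A$ to $B$ is at least $(1-\mu)(a+b-1)Kn$. We may assume that $a+b>1$, so that $\max\{a,b\}>1/2$. By hypothesis, the number of such edges is at least
$$\Big(ab-\frac\mu2\min\{a,b\}\Big)Kn\ge(1-\mu)\,ab\,Kn\ge(1-\mu)(a+b-1)Kn.\qedhere$$
\end{proof}

\end{document}
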